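# Recovering the Dynamics From the Q-Functions of Discounted Policy Iteration

Claude

*Autonomous unpublished manuscript*

***Abstract*—Policy iteration with Q-functions is called model-free because it never forms the dynamics. We ask whether its critics contain the dynamics nevertheless. We consider smooth deterministic systems with $n$ states and one fixed, known utility. We assume full-rank Jacobians, critics that are strongly convex in the control, and invertible, exponentially stable closed loops. For a generic initial policy, the first $n+1$ exact critics determine the successor of almost every state-action pair. The first $n$ never do if discontinuous competing models are allowed, and the first $n-1$ never do even among smooth models. We then allow relative errors $\delta$ in evaluation and improvement. The initial policy approaches a smooth optimal policy along a generic direction, so that its cost ratio $\beta$ tends to one, and the optimal value is assumed to have nonzero gradient almost everywhere. Recovery succeeds if $\delta=o((\beta-1)^{p_n})$, where $p_n=(4^{n-1}+2)/3$. For pointwise recovery against arbitrary competing models, this exponent is sharp when $n\le3$, and for every $n$ when there is one input and the linearization is controllable.**

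***Index Terms*—Adaptive dynamic programming (ADP), error analysis, identifiability, policy iteration, Q-function.**

## I. Introduction

Adaptive dynamic programming (ADP) solves optimal control problems by alternating between a critic and an actor. In its action-dependent form the critic is a Q-function, which can be minimized over the control without knowledge of the plant. Yan *et al.* [1] analyzed this scheme for discounted deterministic problems, motivated by the fact that it needs no model network. They measured the initial policy by a ratio $\beta$ with $Q^{\mu_0}\le\beta Q^*$, and they measured the errors of the critic and the actor in relative terms.

Although no model is formed, each critic $Q^\mu=U+\gamma V^\mu\circ f$ records one scalar feature of the next state. How many iterations does it take for these features to determine $f$, and how accurate must the iterations be? The answer tells us when stored critics can be reused for another task, and when releasing them discloses the plant.

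Grimm *et al.* [2] studied the classes of models that agree on given policies and value functions. Dabney *et al.* [3] used the value functions visited by policy improvement for representation learning. Van Waarde *et al.* [4] showed that data sufficient for linear quadratic design also identify the plant, apart from a degenerate case. Richens *et al.* [5] extracted models from agents that can achieve many goals.

The closest work is that of Letcher *et al.* [6], who invert the Bellman equation for Q-values indexed by a set of goals. Among other results, they show that one generic reward suffices in a finite deterministic problem. We use their principle of identifying a successor by its values. Here, however, the state is continuous, the utility is fixed, and all policies after the first are dictated by the algorithm. To our knowledge, this case has not been treated.

Counts of the form $n+1$ are familiar from almost-everywhere versions of Takens' theorem [7]–[9]. Those theorems concern delayed samples of one observable, and successive critics are not of that form. We show instead that the $i$th critic depends on exactly $i$ derivatives of the initial policy. This makes the critics independent even when there is only one input.

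Two effects govern the required accuracy. Policy iteration is a Newton method [10], [11], so each new feature is of the order of the square of the previous one. In addition, a greedy step can convert a small error in value into a much larger error in the control. Together these effects produce the exponents $p_n=1,2,6,22,\ldots$

Section II sets up the problem. Section III treats exact critics, and Section IV treats approximate policy iteration. Section V gives examples, and Section VI concludes.

## II. Problem Formulation

Consider the system

$$x_{k+1}=f(x_k,u_k),\qquad (x_k,u_k)\in\mathcal Z=\Omega\times\mathcal A \tag{1}$$

where $\Omega\subset\mathbb R^n$ and $\mathcal A\subset\mathbb R^m$ are closed ellipsoids centered at the origin. A preliminary feedback may be absorbed into the definition of $u$. The utility $U$ and the discount factor $0<\gamma<1$ are known. Smooth means $C^\infty$, $\mathrm D$ denotes the Jacobian, and null sets are Lebesgue null.

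*Assumption 1:* The functions $f$ and $U$ are smooth near $\mathcal Z$ and vanish at $(0,0)$, and $f(\mathcal Z)\subset\operatorname{int}\Omega$. On $\mathcal Z$, $\partial_uf$ has rank $m$, $\mathrm Df$ has rank $n$, and $U\ge c(|x|^2+|u|^2)$ for some $c>0$.

For a policy $\mu:\Omega\to\mathcal A$, let

$$V^\mu(x_0)=\sum_{k\ge0}\gamma^kU(x_k,\mu(x_k)),\qquad Q^\mu=U+\gamma V^\mu\circ f. \tag{2}$$

Then $V^\mu(x)=Q^\mu(x,\mu(x))$, and both functions are bounded by $M=\max U/(1-\gamma)$. Their infima over policies are $V^*$ and $Q^*$. Policy iteration is

$$Q_i=Q^{\mu_i},\qquad \mu_{i+1}(x)=\arg\min_{u\in\mathcal A}Q_i(x,u). \tag{3}$$

We write $V_i=V^{\mu_i}$, $G_i(x)=f(x,\mu_i(x))$, and $\Phi_k=(V_0,\ldots,V_{k-1})$.

A *model* is any map $\tilde f:\mathcal Z\to\Omega$. The next lemma is the form of value equivalence [2], [6] that we need.

*Lemma 1:* A model $\tilde f$ gives a policy $\mu$ the same Q-function as $f$ if and only if $V^\mu\circ\tilde f=V^\mu\circ f$. Hence it produces the same first $k$ critics from $\mu_0$ if and only if $\Phi_k\circ\tilde f=\Phi_k\circ f$.

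*Proof:* Equal Q-functions have equal value functions, and (2) gives the identity. Conversely, the identity makes $V^\mu$ a bounded solution of the evaluation equation of $\tilde f$. That solution is unique because $\gamma<1$. ■

Let $\mathcal P$ be the space of smooth maps $\mu:\Omega\to\mathbb R^m$ with $\mu(0)=0$, with the $C^\infty$ topology. A property is *generic* in an open subset of $\mathcal P$ if it holds on a countable intersection of open dense subsets. Such an intersection is dense by Baire's theorem.

*Definition 1:* A policy $\mu\in\mathcal P$ with values in $\operatorname{int}\mathcal A$ is *regular* if the following hold.

1) Its closed loop $G$ is injective with invertible Jacobian, and some iterate satisfies $\max_\Omega\|\mathrm DG^p\|<1$.
2) The Hessian $\nabla_u^2Q^\mu$ is positive definite on $\mathcal Z$, and the greedy policy takes values in $\operatorname{int}\mathcal A$.

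Regular policies are exponentially stabilizing, hence admissible in the sense of [1]. Let $\mathcal R$ be the set of $\mu_0$ for which $\mu_0,\ldots,\mu_n$ are regular.

*Lemma 2:* Under Assumption 1, the regular policies form an open subset of $\mathcal P$. On it, the value function and the greedy policy are smooth, depend continuously on $\mu$, and vary smoothly in smooth finite-dimensional families. In particular, $\mathcal R$ is open.

*Proof:* Let $\xi_k$ be a derivative of $x_k$ with respect to $x_0$ and the parameters. Then $\xi_{k+1}=\mathrm DG(x_k)\xi_k+b_k$, where $b_k$ is a polynomial in lower-order derivatives with bounded coefficients. Products of consecutive Jacobians decay geometrically by condition 1). Induction on the order shows that $\xi_k$ is bounded in $k$, locally uniformly in $\mu$. Thus the series (2) converges uniformly with all derivatives.

The implicit function theorem, applied to $\nabla_uQ^\mu=0$, gives the claims about the greedy policy. That policy vanishes at the origin because $Q^\mu(0,0)=0$. All conditions of Definition 1 persist under small perturbations, since embeddings of $\Omega$ form a $C^1$-open set [12]. ■

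*Remark 1:* Consider a linear quadratic problem with positive definite weights, invertible $A$, injective $B$, and a stabilizing optimal gain $K^*$. Replace $u$ by $K^*x+u$, let $\Omega$ be an ellipsoid contracted by $A+BK^*$, and take $\mathcal A$ small. Then the optimal policy is regular and belongs to $\mathcal R$. The proof of Lemma 2 also allows $f$ and $U$ to be perturbed. By rescaling, $\mathcal R$ is therefore nonempty on a small enough domain for every smooth problem with such a linear quadratic approximation.

## III. Model Recovery Under Ideal Conditions

### A. Lower Bound on the Number of Critics

*Lemma 3:* Let $F:\Omega\to\mathbb R^k$, $1\le k\le n$, be smooth with positive definite last component, and let $N$ be a neighborhood of the origin. At least one of the following holds.

a) Some diffeomorphism $h\ne\mathrm{id}$ of $\Omega$, equal to the identity outside $N$, satisfies $F\circ h=F$.

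b) We have $k=n$, and $F$ maps two open sets $O,O'\subset N$ at positive distance diffeomorphically onto the same ball.

If $k=n$ and $\mathrm DF$ is invertible almost everywhere, then b) holds.

*Proof:* Choose $s>0$ so small that $N_s=\{F_k<s\}$ has its closure in the interior of $N\cap\Omega$.

Suppose that $\operatorname{rank}\mathrm DF<n$ throughout $N_s$. Near a point of maximal rank, the constant rank theorem gives coordinates in which $F$ does not depend on the last coordinate. A compactly supported flow along that coordinate gives a).

Otherwise $k=n$ and $F(N_s)$ has interior points. By Sard's theorem it contains a regular value $v$. The half-space $\{w:w_n<s\}$ is connected, misses $F(\partial N_s)$, and contains points outside the range of $F$. The degree of $F$ on $N_s$ at $v$ is therefore zero, so $v$ has at least two preimages. The inverse function theorem gives b). ■

*Theorem 1:* Let Assumption 1 hold and let $\mu_0\in\mathcal R$. Some piecewise smooth model differs from $f$ on a nonempty open set and has the same first $n$ critics. If $n\ge2$, some smooth model other than $f$ has the same first $n-1$ critics.

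*Proof:* By Assumption 1, $f(\mathcal Z)$ contains a neighborhood $N$ of the origin. Apply Lemma 3 to $\Phi_n$ and to $\Phi_{n-1}$. In case b), let $h=(F|_{O'})^{-1}\circ F$ on $O$, and let $h$ be the identity elsewhere. In either case, Lemma 1 applies to $\tilde f=h\circ f$. For $\Phi_{n-1}$, only case a) can occur. ■

### B. Recovery From $n+1$ Critics

Fix $\mu_0\in\mathcal R$. Evaluating at $(x,\mu_i(x))$, define

$$g_i=\nabla_uQ_i,\qquad B_i=\partial_uf,\qquad H_i=\nabla_u^2Q_{i-1}\ \ (i\ge1).$$

Let $R_i\phi=\sum_{k\ge0}\gamma^k\phi\circ G_i^k$. A dot denotes the derivative under a variation $\dot\mu_0\in\mathcal P$. Differentiating the evaluation equation, the greedy condition $\nabla_uQ_{i-1}(x,\mu_i(x))=0$, and the definition of $g_i$ gives

$$\dot V_i=R_i[g_i^{\mathsf T}\dot\mu_i],\qquad \dot\mu_i=-\gamma H_i^{-1}B_i^{\mathsf T}(\nabla\dot V_{i-1})\circ G_i\ \ (i\ge1) \tag{4}$$

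$$\dot g_i=\nabla_u^2Q_i\,\dot\mu_i+\gamma B_i^{\mathsf T}(\nabla\dot V_i)\circ G_i. \tag{5}$$

In particular, for $i\ge1$,

$$\dot V_i=R_i\big[w_i^{\mathsf T}(\nabla\dot V_{i-1})\circ G_i\big],\qquad w_i=-\gamma B_iH_i^{-1}g_i. \tag{6}$$

Since $B_i$ is injective, $w_i$ vanishes only where $g_i$ does.

Let $E_i$ consist of the states that no finite composition of $G_0,\ldots,G_n$, including the empty one, maps to a zero of any of $g_0,\ldots,g_i$. This set is invariant under every $G_j$ and excludes the origin. It has full measure whenever those zero sets are null.

Call a linear functional *atomic on* $E$ if it has the form

$$\Lambda\phi=\sum_{z}\sum_{|\alpha|\le r}c_{z,\alpha}\,\partial^\alpha\phi(z),\qquad \sum|c_{z,\alpha}|<\infty$$

where $z$ ranges over a countable subset of $E$.

The coefficients are determined by $\Lambda$. To see this, apply $\Lambda$ to $t^r\psi((\cdot-z)/t)$, where $\psi$ is a bump function with prescribed derivatives at zero, and let $t\to0$. Dominated convergence isolates the coefficients of degree $r$ at $z$, and we then descend in $r$. Thus a nonzero atomic functional has a well-defined *order*, the largest $|\alpha|$ with a nonzero coefficient.

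*Lemma 4:* Let $0\le i\le n$, and let $\Lambda\ne0$ be atomic on $E_i$ of order $r$. Under the variation $\dot\mu_0=\phi g_0$, the functional $\phi\mapsto\Lambda\dot V_i$ is atomic of order exactly $r+i$.

*Proof:* Let $j\le i$. The derivative bounds in Lemma 2 show that $\Lambda R_j$ is atomic on $E_i$ of order at most $r$. The identity $\Lambda\phi=\Lambda R_j(\phi-\gamma\phi\circ G_j)$ shows that the order cannot be smaller.

For $j\ge1$, consider $\phi\mapsto\Lambda[w_j^{\mathsf T}(\nabla\phi)\circ G_j]$. Put $\sigma_z(\xi)=\sum_{|\alpha|=r}c_{z,\alpha}\xi^\alpha$. The new functional is atomic on $E_i$. Because $G_j$ is injective, its terms of degree $r+1$ at $G_j(z)$ come from $z$ alone. They are represented by the polynomial

$$\sigma_z\big(\mathrm DG_j(z)^{\mathsf T}\xi\big)\;w_j(z)^{\mathsf T}\xi .$$

This polynomial is nonzero whenever $\sigma_z$ is. Thus the order increases by exactly one.

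Apply these two observations to (6) for $j=i,\ldots,1$. Finally, $\dot V_0=R_0[|g_0|^2\phi]$, and multiplication by $|g_0|^2$ preserves order on $E_i$. ■

For a smooth map $F$ on $\Omega$, define its *ambiguous set*

$$S(F)=\{x:\ \operatorname{rank}\mathrm DF(x)<n,\ \text{ or }F(y)=F(x)\text{ for some }y\ne x\}.$$

*Lemma 5:* Let $\nu$ range over an open subset of $\mathcal P$. Suppose that $F_\nu\in C^\infty(\Omega,\mathbb R^q)$ depends continuously on $\nu$ and smoothly along finite-dimensional families.

1) Let $\Sigma\subset\Omega\times\mathbb R^q$ be closed, with null section over almost every $x$. Suppose that, for a dense set of $\nu$, the map $\dot\nu\mapsto\dot F(x)$ is onto for almost every $x$. Then, for generic $\nu$, $(x,F_\nu(x))\notin\Sigma$ almost everywhere.
2) Let $q=n+1$. Suppose that, for a dense set of $\nu$, there is a set $E$ of full measure on which $\mathrm DF_\nu$ has rank $n$, and such that
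$$(\dot x,\dot\nu)\mapsto \mathrm DF_\nu(x)\dot x+\dot F(x)-\dot F(y)$$
is onto for all distinct $x,y\in E$. Then $S(F_\nu)$ is null for generic $\nu$.

*Proof:* In both cases the exceptional pairs $(\nu,x)$ form a closed set. In case 2), this is because distinct points with equal images converge either to such a pair or to a single point. In the latter event, their unit secants accumulate at a kernel vector. The measure of the exceptional set is therefore upper semicontinuous in $\nu$. It suffices to make it smaller than a given $\tau>0$ by an arbitrarily small perturbation of a $\nu$ in the stated dense set.

1) Choose a compact set $K$ of states at which surjectivity holds, with $\operatorname{vol}(\Omega\setminus K)<\tau$. By compactness, there is a finite-dimensional family $\nu_\theta=\nu+\sum\theta_j\phi_j$ such that $\theta\mapsto F_{\nu_\theta}(x)$ is a submersion for all $x\in K$ and all small $\theta$. For almost every $x\in K$, the exceptional $\theta$ form a null set. By Fubini's theorem, almost every small $\theta$ has only a null set of exceptional states in $K$.

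2) Choose a compact $K_1\subset E$ with $\operatorname{vol}(\Omega\setminus K_1)<\tau/2$. There are $r,c>0$ such that all $F$ sufficiently close to $F_\nu$ satisfy

$$|F(x)-F(y)|\ge c|x-y|\qquad(x\in K_1,\ |x-y|\le r).$$

These maps are uniformly Lipschitz. Split $K_1$ into finitely many pieces of diameter at most $r$. On each piece $F$ has a Lipschitz inverse, so there is a constant $C$ with

$$\operatorname{vol}\big(K_1\cap F^{-1}(F(Y))\big)\le C\operatorname{vol}(Y)$$

for every relatively open $Y\subset\Omega$.

Choose a compact $K\subset E\cap\operatorname{int}\Omega$ with $(C+1)\operatorname{vol}(\Omega\setminus K)<\tau/2$. For a suitable finite-dimensional family, the map $(x,y,\theta)\mapsto F_{\nu_\theta}(x)-F_{\nu_\theta}(y)$ is a submersion for small $\theta$ and for $(x,y)$ near the compact set $\{(x,y)\in K^2:|x-y|\ge r\}$.

By parametric transversality [12], for almost every small $\theta$ the zeros in that region form a manifold of dimension $2n-(n+1)=n-1$. Its projection to the $x$-space is null. Every other point of $S(F_{\nu_\theta})$ lies outside $K_1\cap K$, or lies in $K_1$ and shares its image with a point outside $K$. These points have total measure less than $\tau$. ■

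*Theorem 2:* Let Assumption 1 hold. For generic $\mu_0\in\mathcal R$ and almost every $(x,u)\in\mathcal Z$, the state $y=f(x,u)$ is the only solution in $\Omega$ of

$$\gamma Q_i(y,\mu_i(y))=Q_i(x,u)-U(x,u),\qquad i=0,\ldots,n. \tag{7}$$

Consequently, every model with the same first $n+1$ critics equals $f$ almost everywhere, and everywhere if it is continuous.

*Proof:* There are three steps.

1) *Generically, each $g_i$ is nonzero almost everywhere.* We use induction on $i$. By Lemma 5, it suffices to show that $\dot\mu_0\mapsto\dot g_i(x)$ is onto for almost every $x$ whenever the claim holds for the earlier indices.

Let $i=0$ and $x\ne0$. The later points of the orbit of $x$ stay away from $x$. A variation supported close to $x$ therefore makes the second term of (5) vanish at $x$, and the first term is onto.

Let $i\ge1$, $x\in E_{i-1}$, and $0\ne a\in\mathbb R^m$. By (4) and (5), $a^{\mathsf T}\dot g_i(x)$ is a functional of $\dot V_{i-1}$ that is atomic on $E_{i-1}$. The first term of (5) is a derivative at $G_i(x)$ in the nonzero direction $-\gamma B_iH_i^{-1}(\nabla_u^2Q_i)a$. The second term involves only the points $G_i^k(x)$, $k\ge2$, which differ from $G_i(x)$. The functional is therefore nonzero. By Lemma 4, it is also nonzero as a functional of $\dot\mu_0$. Since $a$ was arbitrary, surjectivity follows.

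Thus $E_n$ generically has full measure.

2) *Generically, $\mathrm D\Phi_n$ is invertible almost everywhere.* For $x\in E_n$, consider $\sum_{i<n}a_i^{\mathsf T}\nabla\dot V_i(x)$. By Lemma 4, a term with $a_i\ne0$ has order $i+1$. These orders are distinct, so the sum vanishes for all variations only if every $a_i=0$. Apply Lemma 5, part 1), to $F=\mathrm D\Phi_n$ and the set of singular matrices.

3) *Generically, $S(\Phi_{n+1})$ is null.* For distinct $x,y\in E_n$, the functional $\dot V_i(x)-\dot V_i(y)$ has order $i$. These $n+1$ functionals are therefore linearly independent, and Lemma 5, part 2), applies.

Equation (7) says that $\Phi_{n+1}(y)=\Phi_{n+1}(f(x,u))$. Since $f$ is a submersion, the preimage of $S(\Phi_{n+1})$ is null. Lemma 1 gives the last assertion. ■

*Remark 2:* Among continuous models, these $n+1$ critics thus determine $Q^*$, as well as the optimal Q-function for any other utility.

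## IV. Error Bounds for Model Recovery

We now admit relative errors of the kind introduced in [1, (33) and (35)].

*Definition 2:* For $0<\delta<1$, a *$\delta$-run* is a sequence $(\hat\mu_i,\hat Q_i)_{i\ge0}$ with $\hat\mu_0=\mu_0$ and

$$|\hat Q_i-Q^{\hat\mu_i}|\le\delta Q^{\hat\mu_i},\qquad \hat Q_i(x,\hat\mu_{i+1}(x))\le(1+\delta)\inf_u\hat Q_i(x,u). \tag{8}$$

No continuity is required. Two models *share* the run if it satisfies (8) for both.

*Assumption 2:* There is a regular optimal policy $\mu^*$, and $\nabla V^*\ne0$ almost everywhere.

Fix $\eta\in\mathcal P$ and let

$$\mu_0=\mu^*+\epsilon\eta,\qquad \beta=\sup_{\mathcal Z\setminus\{0\}}Q_0/Q^*,\qquad \epsilon\downarrow0.$$

Symbols without hats continue to denote the exact iteration (3). Positive constants $c$ and $C$ may depend on the problem and on $\eta$, but not on $\epsilon$, $\delta$, or the run.

### A. Expansion of the Critics

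Let $G_*$ and $R_*$ be the closed loop and the summation operator of $\mu^*$. Let $B_*=\partial_uf$ and $H=\nabla_u^2Q^*$ along its graph. Starting from $\eta_0=\eta$, define

$$W_i=R_*\big[\tfrac12\eta_i^{\mathsf T}H\eta_i\big],\qquad \eta_{i+1}=-\gamma H^{-1}B_*^{\mathsf T}(\nabla W_i)\circ G_* \tag{9}$$

and put $\Psi_k=(W_0,\ldots,W_{k-2},V^*)$.

*Lemma 6:* Let Assumptions 1 and 2 hold. For each fixed $i$ and small $\epsilon$, the policy $\mu_i$ is regular, and in every $C^r$ norm

$$\begin{aligned}\mu_i&=\mu^*+\epsilon^{2^i}(\eta_i+O(\epsilon))\\ V_i&=V^*+\epsilon^{2^{i+1}}(W_i+O(\epsilon))\\ g_i&=\epsilon^{2^i}(H\eta_i+O(\epsilon)).\end{aligned} \tag{10}$$

Moreover,

$$V_i\le(1+C\epsilon^{2^{i+1}})V^*,\qquad Q_i\le(1+C\epsilon^{2^{i+1}})Q^*. \tag{11}$$

*Proof:* The policy $\mu^*$ is a fixed point of (3), so Lemma 2 gives regularity and smoothness in $(x,\epsilon)$. Suppose that $(\mu_i-\mu^*)/\epsilon^{2^i}$ is smooth in $(x,\epsilon)$ and equals $\eta_i$ at $\epsilon=0$. Taylor's formula in

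$$V_i-V^*=R_i\big[Q^*(\cdot,\mu_i)-V^*\big]$$

shows that $(V_i-V^*)/\epsilon^{2^{i+1}}$ is smooth and equals $W_i$ at $\epsilon=0$.

Let $\bar H$ be the average of $\nabla_u^2Q^*$ between $\mu^*$ and $\mu_{i+1}$. The greedy condition reads

$$\bar H(\mu_{i+1}-\mu^*)=-\gamma B_{i+1}^{\mathsf T}\big(\nabla(V_i-V^*)\big)\circ G_{i+1}$$

which closes the induction. The expansion of $g_i$ follows from $Q_i-Q^*=O(\epsilon^{2^{i+1}})$ in $C^1$.

Finally, $V_i-V^*$ is nonnegative and vanishes at the origin. Its $C^2$ bound therefore gives $V_i-V^*\le C\epsilon^{2^{i+1}}|x|^2$. Since $V^*\ge c|x|^2$, (11) follows. ■

By (10), the map

$$\Psi_k^\epsilon=\Big(\frac{V_0-V_{k-1}}{\epsilon^{2}},\ \frac{V_1-V_{k-1}}{\epsilon^{4}},\ \ldots,\ \frac{V_{k-2}-V_{k-1}}{\epsilon^{2^{k-1}}},\ V_{k-1}\Big) \tag{12}$$

converges to $\Psi_k$ with all derivatives. It is an invertible linear transform of $\Phi_k$.

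*Lemma 7:* Let Assumptions 1 and 2 hold. For generic $\eta\in\mathcal P$, almost every $x\in\Omega$ has the following properties.

1) $\eta_i(G_*^k(x))\ne0$ for all $i,k\ge0$.
2) $W_0(G_*^k(x))\ne W_0(x)$ for all $k\ge1$.
3) $\mathrm D\Psi_n(x)$ is invertible.
4) $x\notin S(\Psi_{n+1})$.

*Proof:* Differentiating (9) with respect to $\eta$ gives (4), with $(\eta_i,W_i,H\eta_i)$ in place of $(\mu_i,V_i,g_i)$ and $(G_*,B_*,H)$ in place of $(G_i,B_i,H_i)$. It also gives (5) with the single term $H\dot\eta_i$. Hence Lemma 4 and step 1) of Theorem 2 apply for every $i$. This proves 1).

For 2), apply Lemma 4 and Lemma 5, part 1), to $F=W_0\circ G_*^k-W_0$.

For 3), the case $n=1$ is Assumption 2. For $n\ge2$, argue as in step 2) of Theorem 2 with $F=(\nabla W_0,\ldots,\nabla W_{n-2})$. When $\nabla V^*(x)\ne0$, the tuples that fail to form a basis together with $\nabla V^*(x)$ are a null set.

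For 4), variations of $\eta$ move the first $n$ components of $\Psi_{n+1}(x)-\Psi_{n+1}(y)$ independently, by Lemma 4, and leave the last one fixed. A variation of $x$ moves the last one. Apply Lemma 5, part 2). ■

From now on, generic means that $\eta$ satisfies Lemma 7. Then $W_0>0$ almost everywhere, so (10) and (11) give

$$c\epsilon^2\le\beta-1\le C\epsilon^2. \tag{13}$$

### B. Sufficient Accuracy

Given a $\delta$-run, estimate $f(x,u)$ by any $y\in\Omega$ satisfying

$$\big|\hat Q_i(x,u)-U(x,u)-\gamma\hat Q_i(y,\hat\mu_i(y))\big|\le2M\delta,\qquad i=0,\ldots,n. \tag{14}$$

The true successor satisfies (14). So does the successor under any model that shares the run.

*Theorem 3:* Let Assumptions 1 and 2 hold, and let $\eta$ be generic. Suppose that

$$\delta=o\big((\beta-1)^{p_n}\big),\qquad p_n=\frac{4^{n-1}+2}{3}.$$

Then, for almost every $(x,u)\in\mathcal Z$, all solutions of (14) converge to $f(x,u)$ as $\epsilon\to0$, uniformly over all $\delta$-runs.

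*Proof:* Let $e_i=\delta+\sup|V^{\hat\mu_i}-V_i|$, so that $e_0=\delta$. By (8), $|\hat Q_i-Q_i|\le Ce_i$ and

$$Q_i(x,\hat\mu_{i+1}(x))-Q_i(x,\mu_{i+1}(x))\le Ce_i.$$

Strong convexity gives $|\hat\mu_{i+1}-\mu_{i+1}|\le C\sqrt{e_i}$.

The difference $V^{\hat\mu_{i+1}}-V_{i+1}$ is the discounted sum of $Q_{i+1}(\cdot,\hat\mu_{i+1})-Q_{i+1}(\cdot,\mu_{i+1})$ along the orbit of $\hat\mu_{i+1}$. Taylor's formula and the estimate of $g_{i+1}$ in (10) yield

$$e_{i+1}\le C\big(\epsilon^{2^{i+1}}\sqrt{e_i}+e_i\big). \tag{15}$$

Put $a_i=(2^{i+2}+2^{2n-1-i})/3$. Then

$$a_0=2p_n,\qquad a_{i+1}=2^{i+1}+a_i/2,\qquad a_0\ge a_1\ge\cdots\ge a_{n-1}=2^n.$$

By (13) and (15), $e_i=o(\epsilon^{a_i})$ for $i\le n-1$. One more application of (15) gives $e_n=o(\epsilon^{2^n})$.

Let $z=f(x,u)$, and let $y$ satisfy (14). Then $|V_i(y)-V_i(z)|\le Ce_i=o(\epsilon^{2^n})$ for all $i\le n$. By (12), $\Psi_{n+1}(y)\to\Psi_{n+1}(z)$. For almost every $(x,u)$ we have $z\notin S(\Psi_{n+1})$, and compactness then gives $y\to z$. ■

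### C. Necessary Accuracy

The next two theorems concern infinite runs, so additional iterations cannot remove the ambiguity.

*Theorem 4:* Let Assumptions 1 and 2 hold, and let $\eta$ be generic. In each case below there are $c,C>0$ and a nonempty open subset of $\mathcal Z$ with the following property. For all small $\epsilon$, $f$ shares a $\delta$-run with a model $\tilde f$ satisfying $|\tilde f-f|\ge c$ on that set.

1) If $\delta\ge C(\beta-1)^{2^{n-1}}$, the model can be piecewise smooth.
2) If $n\ge2$ and $\delta\ge C(\beta-1)^{2^{n-2}}$, the model can be smooth.

*Proof:* Take $k=n$ in case 1) and $k=n-1$ in case 2). Let $\hat\mu_i=\mu_{\min(i,k-1)}$, with exact critics. By (11) and (13),

$$Q_{k-1}(x,\mu_{k-1}(x))\le(1+\delta)V^*(x)\le(1+\delta)\min_uQ_{k-1}(x,u).$$

Thus this is a $\delta$-run. By Lemma 1, it is shared by $h\circ f$ whenever $\Psi_k^\epsilon\circ h=\Psi_k^\epsilon$.

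Take $O,O'\subset f(\mathcal Z)$ from Lemma 3, part b), for $\Psi_n$. In case 1), let $h=(\Psi_n^\epsilon)^{-1}\circ\Psi_n^\epsilon$ on a fixed small ball in $O$, using the local inverse with values in $O'$. Let $h$ be the identity elsewhere.

In case 2), $(\Psi_{n-1}^\epsilon,W_{n-2})$ is a chart on such a ball and converges to a chart. In these coordinates, let $h$ be a fixed nontrivial, compactly supported diffeomorphism that changes only the last coordinate. ■

Since $p_n=2^{n-1}$ for $n\le2$, Theorem 3 is sharp in those dimensions. For $n\ge3$, the amplification allowed by (15) can actually occur. We pass an error backward along a chain of states, one state per iteration, as in the example of Bertsekas and Tsitsiklis [13, Example 6.4]. In our chain the error grows by a power of $1/\epsilon$ at each step.

*Theorem 5:* Let Assumptions 1 and 2 hold, let $\eta$ be generic, and let $n\ge3$. With $A=\partial_xf(0,0)$ and $B=\partial_uf(0,0)$, suppose that

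$$[B,\ AB,\ \ldots,\ A^{n-3}B]\ \text{ has full column rank.} \tag{16}$$

Then, for almost every $(x,u)$ in a nonempty open subset of $\mathcal Z$, there are $c,C>0$ with the following property. For all small $\epsilon$ and all $\delta\ge C(\beta-1)^{p_n}$, $f$ shares a $\delta$-run with a model satisfying $|\tilde f(x,u)-f(x,u)|\ge c$.

Condition (16) is automatic for $n=3$. It also holds whenever $m=1$ and $(A,B)$ is controllable.

*Proof:* Call an action at $x$ *near* if it lies within distance $r$ of $\mu^*(x)$. Condition (16) is invariant under linear feedback. Hence, for small $r$ and initial states in a small neighborhood $N\subset f(\mathcal Z)$ of the origin, distinct sequences of $d\le n-2$ near actions lead to distinct states.

1) *Two successors.* Take $O,O'\subset N$ from Lemma 3, part b), for $\Psi_n$. For almost every $z\in O$, both $z$ and the point $z'\in O'$ with $\Psi_n(z')=\Psi_n(z)$ satisfy Lemma 7. Fix such a $z$. Constants may now depend on it. By (10) and the inverse function theorem, there are $z_\epsilon'\to z'$ with

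$$V^*(z'_\epsilon)=V^*(z),\qquad V_i(z'_\epsilon)=V_i(z)\quad(i\le n-2). \tag{17}$$

Call $z$ and $z'_\epsilon$ the *roots*.

Since $W_0(z)=W_0(z')$, Lemma 7 and injectivity of $G_*$ show that the points $G_*^d(z)$ and $G_*^d(z')$, $d\ge0$, are all distinct. They are nonzero and converge to the origin.

For a root $y$, let $T_d(y)$ be the set reached from $y$ by $d$ near actions, and let $T$ be the union of all these sets. An iterate of $G_*$ is a contraction, so $T_d(y)$ lies within $Cr$ of $G_*^d(y)$ for every $d$. Fix $r$ so small that, for small $\epsilon$, each $T_d(y)$ with $d\le n-2$ is disjoint from all the other sets. Then no near action leads from $T$ to a root. Moreover, each point of $T_d(y)$, $1\le d\le n-2$, is reached from exactly one pair consisting of a state in $T$ and a near action.

2) *The chains.* Let $J=2n$. For each root $y$ and each $j\in\{n-1,\ldots,J\}$, we construct pairs $(q_d,u_d)$, $0\le d\le n-2$, with $q_0=y$ and $q_{d+1}=f(q_d,u_d)$. The pair $(q_d,u_d)$ is *scheduled* for iteration $l=j-d\ge1$. Put

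$$t_j=\max\{V_j(z),V_j(z'_\epsilon)\},\qquad b_d=\frac{2^{j+d+1}+2^{j-d}}3.$$

By (10) and (17), $t_j\le V^*(y)+C\epsilon^{2^{j+1}}$. Also, $Q_j(y,u)\ge V^*(y)+c|u-\mu^*(y)|^2$. The intermediate value theorem therefore gives

$$u_0=\mu^*(y)+s(\mu_j(y)-\mu^*(y)),\qquad1\le s\le C$$

with $Q_j(y,u_0)=t_j$. For $d\ge1$, put

$$u_d=\mu_l(q_d)-C_d\,\epsilon^{b_d}\eta_l(q_d)$$

with constants $C_d>0$ chosen below.

We have $b_0=2^j$, and $b_d>2^l$ for $d\ge1$. The states $q_d$ converge to points at which every $\eta_i$ is nonzero. Thus every pair scheduled for iteration $l$ satisfies

$$c\epsilon^{2^l}\le|u_d-\mu^*(q_d)|\le C\epsilon^{2^l}. \tag{18}$$

Define the apparent loss and the true gain of the scheduled action by

$$L_d=Q_{l-1}(q_d,u_d)-\min_uQ_{l-1}(q_d,u),\qquad \Gamma_d=V_l(q_d)-Q_l(q_d,u_d).$$

Since $\mu_l$ minimizes $Q_{l-1}$, we have $L_d=O(\epsilon^{2b_d})$. For $d\ge1$, the expansion of $g_l$ gives $\Gamma_d\ge cC_d\epsilon^{b_d+2^{j-d}}$, where $c$ does not depend on the constants $C_d$ once $\epsilon$ is small.

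Now $b_{d+1}+2^{j-d-1}=2b_d$, and $2b_{n-2}\ge2p_n$. Choosing $C_1,C_2,\ldots$ successively, we obtain

$$\gamma\Gamma_{d+1}\ge L_d\quad(d<n-2),\qquad L_{n-2}\le C\epsilon^{2p_n}. \tag{19}$$

3) *The run.* Let $\hat\mu_0=\mu_0$ and $\hat Q_l=Q^{\hat\mu_l}$. For $1\le l\le J$, let $\hat\mu_l$ equal $\mu_l$ on $T$, except that it uses the pairs scheduled for iteration $l$. Their states are distinct, since they lie in different sets $T_d(y)$. For $l>J$, let $\hat\mu_l=\mu^*$ on $T$. Outside $T$, choose recursively any actions that satisfy (8). All actions used on $T$ are near, so $T$ is invariant.

We claim that $\hat\mu_l$ never sends a state of $T$ to a state scheduled for iteration $l$. This is clear for a root. Any other scheduled state $q_{d+1}$ is reached only from the pair $(q_d,u_d)$, which is scheduled for iteration $l+1$. By (10) and (18), $u_d$ deviates from $\mu^*(q_d)$ by order $\epsilon^{2^{l+1}}$, whereas $\hat\mu_l(q_d)$ deviates by order $\epsilon^{2^l}$. This proves the claim.

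After its first step, an orbit of $\hat\mu_l$ in $T$ therefore follows $\mu_l$. Hence

$$V^{\hat\mu_l}(x)=Q_l(x,\hat\mu_l(x))\qquad(x\in T,\ l\le J). \tag{20}$$

4) *Verification of* (8) *on $T$.* Let $l<J$. An action that is not near has $Q^{\hat\mu_l}\ge V^*+cr^2$, which exceeds $\min_uQ_l$ for small $\epsilon$.

On near actions, (20) gives $Q^{\hat\mu_l}=Q_l$, except at the pairs $(q_d,u_d)$ with $d<n-2$ that are scheduled for iteration $l+1$. At such a pair the value is lower by $\gamma\Gamma_{d+1}$, so (19) makes $u_d$ a minimizer.

Thus $\hat\mu_{l+1}$ is exactly greedy on $T$, except at the ends of chains. There its excess is $L_{n-2}$, and $V^*$ is bounded away from zero. By (13) and (19), condition (8) holds if $C$ is large.

For $l=J$, (11) and (20) give $Q^{\hat\mu_J}(x,\mu^*(x))\le(1+C\epsilon^{2^{J+1}})V^*(x)$. This suffices because $2^{J+1}>2p_n$. For $l>J$, we have $V^{\hat\mu_l}=V^*$ on $T$, and $\mu^*$ is exactly greedy there.

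5) *The second model.* Every $V^{\hat\mu_l}$ takes the same value at the two roots. This follows from (17) for $l\le n-2$ and for $l>J$, and the common value is $t_l$ in between. Let $\tilde f=z'_\epsilon$ on $f^{-1}(z)$, and let $\tilde f=f$ elsewhere. By Lemma 1, the two models share the run. The roots stay a positive distance apart, and the construction applies to almost every $(x,u)\in f^{-1}(O)$. ■

*Remark 3:* Theorem 5 concerns pointwise recovery with no prior restriction on the model, as in (14). Its policies are discontinuous, and its second model differs from $f$ only on a null set. If the model is known to be smooth, the lower bound proved here is the weaker one in Theorem 4, part 2). Its exponent still grows exponentially with $n$.

## V. Examples

*Example 1:* Let $\Omega=\mathcal A=[-1,1]$, $f=(x+u)/4$, and $U=x^2+u^2-\gamma f^2$. Then $Q^*=x^2+u^2$, $V^*=x^2$, and $\mu^*=0$, and both assumptions hold. For $\eta=x+x^2$, (9) gives

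$$W_0=\frac{x^2}{1-\gamma/16}+\frac{2x^3}{1-\gamma/64}+\frac{x^4}{1-\gamma/256}.$$

The pair $(W_0,V^*)$ determines $x^3$, and hence $x$. To leading order, one critic gives the magnitude of the successor. Its sign is stored in the difference of the first two critics, which has size $\epsilon^2$. This agrees with $p_1=1$.

*Example 2:* Genericity cannot be dropped. Suppose that $f$ and $\mu_0\in\mathcal R$ are odd and $U$ is even. Then all the $V_i$ are even as long as the minimizers are unique, and these critics cannot distinguish $f$ from $-f$. The mass-spring dynamics, utility, and linear initial policy in [1] have this symmetry.

*Example 3:* Invertibility of the closed loops cannot simply be dropped either. Take $m=n$, unit balls, $U=|x|^2+|u|^2$, and $f=(Ax+u)/4$, where $\|A\|\le1$ and $\operatorname{rank}A\le n-2$. Suppose that $V_0$ is smooth and the minimizers in (3) are unique.

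For $i\ge1$, the policy $\mu_i$ and the function $V_i-|x|^2$ depend only on $Ax$. All value functions therefore factor through $(Ax,|x|^2,V_0)$, which can be written with at most $n$ components. By Lemmas 1 and 3, the entire sequence of critics fails to determine the model.

## VI. Conclusion

Under the stated regularity conditions, model-free policy iteration from a generic initial policy encodes the plant in its first $n+1$ critics. Without prior information on the model, this count is optimal. Relative errors can hide the plant at very small levels. Near the optimum, the threshold for pointwise recovery has order $(\beta-1)^{(4^{n-1}+2)/3}$ when $n\le3$ or the system has one input and a controllable linearization.

Three questions remain open. For $n\ge2$, we have not decided whether $n$ or $n+1$ critics are needed among smooth models. We have not found the exact error exponent among smooth models. Finally, the exact exponent is unknown for multi-input systems that violate (16).
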